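# Maximality Theorems for Sums of Arbitrarily Many Maximal Monotone Operators, with an Application to Variational Inequalities

Claude

*Autonomous unpublished manuscript*

Let $X$ be a real Banach space and let $T_i:X\supseteq D(T_i)\to2^{X^*}$, $i\in I$, be maximal monotone operators, where $I$ is any nonempty set. Let $S$ be their unconditional weak\* sum. We prove that $S+N_C$ is maximal monotone if every splitting of the family into two parts satisfies a domain condition of Attouch–Brézis type, with base points in the linear span of one weakly compact set. Here $N_C$ is the normal cone of an explicit convex set. It vanishes for finite $I$ and cannot be omitted in general. For reflexive $X$ the condition reads $0\in\operatorname{core}\big(D(\sum_{i\in E}T_i)-D(\sum_{i\notin E}T_i)\big)$ for all $E\subseteq I$. It requires neither interior points nor uniformity in $E$, and it is also necessary for maximality to persist under small translations of subfamilies. For two operators on an arbitrary Banach space we prove a relative version, under two closed subspace conditions on the domains, which contains the reflexive Attouch–Brézis sum theorem. An existence result for coercive variational inequalities with infinitely many monotone terms in reflexive spaces follows.

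## 1. Preliminaries

Throughout, $X$ is a real Banach space, not assumed reflexive unless this is stated. The value of $x^*\in X^*$ at $x\in X$ is written $\langle x^*,x\rangle$. The domain and graph of $T:X\to2^{X^*}$ are $D(T)$ and $G(T)$, and $\rightharpoonup$ stands for weak convergence.

For $P\subseteq X$ we put $\operatorname{cone}P=\bigcup_{\lambda>0}\lambda P$. We write $0\in\operatorname{core}P$ if, for each $y\in X$, one has $\lambda y\in P$ for all sufficiently small $\lambda\ge0$. For convex $P$ this means $\operatorname{cone}P=X$. The normal cone of a convex set $P$ is $N_Px=\{x^*:\langle x^*,z-x\rangle\le0\text{ for all }z\in P\}$ if $x\in P$, and it is empty otherwise.

**Definition 1.** A pair $(z,z^*)$ is "monotonically related" to $T$ if $\langle g-z^*,x-z\rangle\ge0$ for all $(x,g)\in G(T)$. The operator $T$ is "maximal monotone" if $G(T)$ is exactly the set of such pairs. In that case we put
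$$\gamma_T(z,z^*)=\sup_{(x,g)\in G(T)}\langle z^*-g,x-z\rangle,\qquad K(T)=\{z:\gamma_T(z,z^*)<\infty\text{ for some }z^*\},\tag{1}$$
and call $K(T)$ the "Fitzpatrick domain" of $T$.

By maximality, $\gamma_T\ge0$, with equality exactly on $G(T)$. In particular $D(T)\subseteq K(T)$. The function $F_T(z,z^*)=\gamma_T(z,z^*)+\langle z^*,z\rangle$, introduced by Fitzpatrick [1], is proper, convex, and lower semicontinuous. It equals the pairing on $G(T)$, so its conjugate satisfies $F_T^*(z^*,z)\ge F_T(z,z^*)$ for $z\in X$. Its convexity gives, for $0<\theta<1$,
$$\gamma_T\big(\theta(z,z^*)+(1-\theta)(w,w^*)\big)\le\theta\gamma_T(z,z^*)+(1-\theta)\gamma_T(w,w^*)+\theta(1-\theta)\langle z^*-w^*,z-w\rangle.\tag{2}$$
For a finite product of maximal monotone operators, the supremum in (1) is the sum of the suprema for the factors. Hence the product is maximal monotone, and its Fitzpatrick domain is the product of theirs.

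We collect the classical results used below. Part (i) is due to Attouch and Brézis [2], and (ii) to Robinson and Ursescu; see [3] for both. Part (iii) is due to Davis, Figiel, Johnson, and Pełczyński [4]. Parts (iv) and (v) are the theorems of Nikodým and Schur [5].

**Lemma 2.** *Let $Z,Y$ be Banach spaces and let $\Lambda:Z\to Y$ be bounded and linear.*

(i) *Let $h$ and $g$ be proper, convex, and lower semicontinuous on $Y$ and $Z$, respectively. If $h\circ\Lambda+g\ge0$ and $\operatorname{cone}(\operatorname{dom}h-\Lambda\operatorname{dom}g)$ is a closed subspace, then $h^*(y^*)+g^*(-\Lambda^*y^*)\le0$ for some $y^*\in Y^*$.*

(ii) *Let $\Gamma\subseteq Z$ be closed and convex, $p\in\Gamma$, and $\operatorname{cone}(\Lambda\Gamma-\Lambda p)=Y$. Then $\Lambda(\Gamma\cap U)$ is a neighborhood of $\Lambda p$ for every neighborhood $U$ of $p$.*

(iii) *For every weakly compact $W\subseteq Z$ there are a reflexive Banach space $R$ and a bounded linear map $j:R\to Z$ with $W\subseteq j(B_R)$, where $B_R$ is the closed unit ball.*

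(iv) *If $H\subseteq\ell^1(I)$ and $\sup_{a\in H}|\sum_{i\in E}a_i|<\infty$ for every $E\subseteq I$, then $H$ is norm bounded.*

(v) *Weakly compact subsets of $\ell^1(I)$ are norm compact.*

A family $(z_i^*)_{i\in E}$ in $X^*$ is called "summable" if $\sum_{i\in E}|\langle z_i^*,y\rangle|<\infty$ for every $y\in X$. By the closed graph theorem, $y\mapsto(\langle z_i^*,y\rangle)_i$ is then a bounded operator from $X$ into $\ell^1(E)$. Hence the weak\* sum $\sum_{i\in E}z_i^*$ exists in $X^*$. By Lemma 2(v), for every weakly compact $Q\subseteq X$,
$$\sup_{y\in Q}\sum_{i\in E\setminus G}|\langle z_i^*,y\rangle|\longrightarrow0\tag{3}$$
as the finite set $G$ increases to $E$. In particular, for reflexive $X$, summability is the same as unconditional convergence in norm.

From now on $(T_i)_{i\in I}$ is a nonempty family of maximal monotone operators on $X$, and $\gamma_i=\gamma_{T_i}$.

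**Definition 3.** For $E\subseteq I$, the "sum" and the "Fitzpatrick domain" of the subfamily $(T_i)_{i\in E}$ are
$$\begin{aligned}S_Ex&=\Big\{\sum_{i\in E}t_i:\ t_i\in T_ix,\ (t_i)_{i\in E}\text{ summable}\Big\},\\K_E&=\Big\{z\in X:\ \sum_{i\in E}\gamma_i(z,z_i^*)<\infty\text{ for some summable }(z_i^*)_{i\in E}\Big\}.\end{aligned}\tag{4}$$
Thus $S_\emptyset=0$ and $K_\emptyset=X$. A family $(z_i^*)$ as in (4) is a "witness" for $z\in K_E$. We put
$$S=S_I,\qquad C=\overline{\bigcup\{K_{I\setminus G}:G\subseteq I\text{ finite}\}},\tag{5}$$
and call $S+N_C$ the "corrected sum" of the family.

Each $K_E$ contains $D(S_E)$ and is convex by (2). The sets $K_E$ decrease as $E$ increases, so $C$ is convex and contains $D(S)$. The corrected sum is therefore monotone with domain $D(S)$. It equals $S$ when $C=X$. This happens if $I$ is finite or, more generally, if some cofinite subfamily has a densely defined sum.

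Our main result, Theorem 6, states that $S+N_C$ is maximal monotone under the following condition.

**(Q)** There is a weakly compact set $W\subseteq X$, with linear span $V$, such that for every $E\subseteq I$ and every $y\in X$ there exist $\lambda>0$ and $x_0\in V$ with
$$x_0+\lambda y\in K_E,\qquad x_0\in K_{I\setminus E}.\tag{6}$$

The number $\lambda$, the base point $x_0$, and the witnesses may depend on $E$ and $y$ in any way. If $X$ is reflexive, one can take $V=X$.

The starting point of this work is a theorem of Asfaw [6, Theorem 5]. It concerns two maximal monotone operators $T$ and $A$ with intersecting domains, on a reflexive space which is locally uniformly convex together with its dual. It gives the maximality of $T+A$ provided that
$$\inf\{\langle g,x-y\rangle:\ x\in B,\ g\in Tx\}>-\infty\quad\text{for every bounded }B\subseteq D(T)\tag{7}$$
for all $y$ in a ball about some point $x_0$, and that $A$ satisfies (7) at $y=x_0$. We show in Corollary 9 that these hypotheses imply Rockafellar's condition $\operatorname{int}D(T)\cap D(A)\neq\emptyset$ [7]. In reflexive spaces, the standard weakening of the latter is the Attouch–Brézis condition that $\operatorname{cone}(K(T)-K(A))$ be a closed subspace; see Attouch, Riahi, and Théra [8] and Simons and Zălinescu [9].

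Without reflexivity, even Rockafellar's condition is insufficient, as Yang [10] has recently shown; see also Boţ [11]. Positive results which assume something only about the domains are due to Borwein [12] (a common interior point), Voisei and Zălinescu [13] (relative interior points), and Voisei [14] (closed convex domains, among others). Further theorems assume that the operators are linear, of type (D), or of type (FPV); see [14–16].

For infinite families, the closest results known to us concern special classes. Vallée and Zălinescu [17] compute the subdifferential of a series of convex functions at interior points of its domain. Bianchi and Hachem [18] prove the maximality of means of monotone operators on $\mathbb R^n$ which have a common domain and locally dominated minimal sections. The idea of adding a normal cone comes from the subdifferential calculus of convex integral functionals; see Ioffe [19].

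Theorem 6 improves [6, Theorem 5] in three ways: it allows any number of operators, it needs no interior point of any domain, and it replaces reflexivity by a condition on the base points. To our knowledge, it is new for infinite families even in Hilbert space, and it is new for two operators in nonreflexive spaces. Theorem 12 is a relative version for two operators, which contains the reflexive Attouch–Brézis theorem. Example 11 shows that the closed subspace form of the condition does not suffice for infinite families. We do not claim to recover the nonreflexive theorems for closed convex domains or for special types of operators.

Two lemmas prepare the proofs. The first is a chain rule of a known kind (cf. Borwein [20]), proved by the duality method of [9]. We include the proof to make clear that only $R$ has to be reflexive.

**Lemma 4.** *Let $R$ be a reflexive Banach space, $Y$ a Banach space, $L:R\to Y$ bounded and linear, and $B:Y\to2^{Y^*}$ maximal monotone. Suppose that $\operatorname{cone}(K(B)-L(R))$ is a closed subspace. Then for all $\zeta\in R$ and $f\in R^*$ there exist $r\in R$ and $b\in B(L(\zeta+r))$ such that*
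$$\langle f-L^*b,r\rangle=\|r\|^2=\|f-L^*b\|^2.\tag{8}$$

*Proof.* Replacing $B$ by $B(L\zeta+\cdot)$, we may assume that $\zeta=0$. On $R\times Y^*$ define
$$\Lambda(r,b)=(Lr,b),\qquad g(r,b)=\tfrac12\|r\|^2-\langle f,r\rangle+\psi(b),\qquad\psi(b)=\tfrac12\|f-L^*b\|^2.$$
Since $F_B(Lr,b)\ge\langle L^*b,r\rangle$, we have $F_B\circ\Lambda+g\ge0$. Also $\operatorname{dom}F_B-\Lambda\operatorname{dom}g=(K(B)-L(R))\times Y^*$. Lemma 2(i) gives $(b,\eta)\in Y^*\times Y^{**}$ with
$$F_B^*(b,\eta)+\tfrac12\|f-L^*b\|^2+\psi^*(-\eta)\le0.$$
The function $\psi$ is the composition of a continuous convex function on $R^*$ with $L^*$, and $R^{**}=R$. The formula for the conjugate of such a composition [3, Theorem 2.8.3] gives
$$\psi^*(-\eta)=\min\{\tfrac12\|r\|^2-\langle f,r\rangle:\ r\in R,\ Lr=\eta\}.$$
This value is finite, so it is attained at some $r$. Using $F_B^*(b,Lr)\ge F_B(Lr,b)$, we obtain
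$$\gamma_B(Lr,b)+\Big[\tfrac12\|r\|^2+\tfrac12\|f-L^*b\|^2-\langle f-L^*b,r\rangle\Big]\le0.$$
Both terms are nonnegative, so both vanish. This gives $b\in B(Lr)$ and (8). □

The second lemma passes from finite sums to the corrected sum.

**Lemma 5.** *Assume (Q). Let $(F_\alpha)$ be a net of finite subsets of $I$ such that each $i\in I$ eventually belongs to $F_\alpha$. Let $x_\alpha\in X$, $t_i^\alpha\in T_ix_\alpha$ for $i\in F_\alpha$, and $s_\alpha=\sum_{i\in F_\alpha}t_i^\alpha$. Suppose that $\{x_\alpha\}$ is bounded, that $\operatorname{dist}(x_\alpha,Q)\to0$ for some weakly compact set $Q$, and that*
$$\sup_\alpha\,\langle s_\alpha,x_\alpha-v\rangle<\infty\quad\text{for every }v\in V.\tag{9}$$
*Then, along a subnet, $x_\alpha\rightharpoonup x$, $s_\alpha\to s$ weak\*, and $\langle s_\alpha,x_\alpha-x\rangle\to d\ge0$. If $d=0$, then $s\in Sx+N_Cx$.*

*Proof.* Put $t_i^\alpha=0$ for $i\notin F_\alpha$.

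*Step 1: a uniform bound.* Fix $E\subseteq I$ and $y\in X$, and take $\lambda$ and $x_0$ from (6). Let $z_i=x_0+\lambda y$ for $i\in E$ and $z_i=x_0$ otherwise. Joining the two witnesses gives a summable family $(z_i^*)_{i\in I}$ with $\sum_i\gamma_i(z_i,z_i^*)<\infty$. By (1),
$$\begin{aligned}\langle s_\alpha,x_\alpha-x_0\rangle-\lambda\sum_{i\in E}\langle t_i^\alpha,y\rangle&=\sum_{i\in F_\alpha}\langle t_i^\alpha,x_\alpha-z_i\rangle\\&\ge-\sum_{i\in I}\big(\gamma_i(z_i,z_i^*)+|\langle z_i^*,x_\alpha-z_i\rangle|\big).\end{aligned}$$
The last expression is bounded below independently of $\alpha$, because $\{x_\alpha\}$ is bounded and $z_i$ takes at most two values. By (9), $\sum_{i\in E}\langle t_i^\alpha,y\rangle$ is bounded above in $\alpha$. The same argument for $-y$ bounds it below.

Since $E$ is arbitrary, Lemma 2(iv) gives $\sup_\alpha\sum_i|\langle t_i^\alpha,y\rangle|<\infty$ for each $y$. The uniform boundedness principle, applied to operators from $X$ into $\ell^1(I)$, now yields a constant $\kappa$ with
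$$\sum_{i\in I}|\langle t_i^\alpha,y\rangle|\le\kappa\|y\|\quad\text{for all }\alpha\text{ and all }y\in X.\tag{10}$$
In particular, $\|t_i^\alpha\|\le\kappa$ and $\|s_\alpha\|\le\kappa$.

*Step 2: the weak limit belongs to $K_I$.* Pass to a subnet with $x_\alpha\rightharpoonup x\in Q$. By the theorems of Alaoglu and Tychonoff, there is a further subnet along which, for all $i$ simultaneously,
$$t_i^\alpha\to t_i\ \text{ and }\ s_\alpha\to s\ \text{ weak*},\qquad\langle t_i^\alpha,x_\alpha-x\rangle\to d_i,\qquad\langle s_\alpha,x_\alpha-x\rangle\to d.$$
Taking limits in finite subsums of (10), we see that $(t_i)$ is summable and that
$$\sum_i|d_i|\le\kappa\sup_\alpha\|x_\alpha-x\|<\infty.$$
For $(u,g)\in G(T_i)$, monotonicity gives
$$0\le\lim_\alpha\,\langle t_i^\alpha-g,x_\alpha-u\rangle=d_i+\langle t_i-g,x-u\rangle.$$
Consequently,
$$0\le\gamma_i(x,t_i)\le d_i\qquad(i\in I).\tag{11}$$
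Thus $x\in K_I$, with witness $(t_i)$.

*Step 3: the tail.* Let $G_0\subseteq I$ be finite and let $z\in K_{I\setminus G_0}$, with witness $(z_i^*)$. For finite $G\supseteq G_0$ put
$$\varepsilon_G=\sum_{i\notin G}\gamma_i(z,z_i^*)+\sup_{u\in Q}\sum_{i\notin G}|\langle z_i^*,u-z\rangle|.$$
By (3), $\varepsilon_G\to0$ as $G$ increases to $I$. By (1),
$$\Big\langle s_\alpha-\sum_{i\in G}t_i^\alpha,x_\alpha-z\Big\rangle=\sum_{i\in F_\alpha\setminus G}\langle t_i^\alpha,x_\alpha-z\rangle\ge-\sum_{i\notin G}\big(\gamma_i(z,z_i^*)+|\langle z_i^*,x_\alpha-z\rangle|\big).$$
Since $\operatorname{dist}(x_\alpha,Q)\to0$, passing to the limit in $\alpha$ gives
$$d-\sum_{i\in G}d_i+\Big\langle s-\sum_{i\in G}t_i,x-z\Big\rangle\ge-\varepsilon_G.$$
Put $n=s-\sum_{i\in I}t_i$ and let $G$ increase to $I$. We obtain
$$\langle n,z-x\rangle\le d-\sum_{i\in I}d_i.\tag{12}$$
By continuity, (12) holds for all $z\in C$. By Step 2 we may take $z=x$, which gives $d\ge\sum_id_i\ge0$.

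If $d=0$, then every $d_i$ is zero. So $t_i\in T_ix$ by (11), and $n\in N_Cx$ by (12). □

## 2. Main Results

**Theorem 6.** *Let $X$ be a real Banach space and let $T_i:X\supseteq D(T_i)\to2^{X^*}$, $i\in I$, be maximal monotone operators satisfying (Q). Then $S+N_C$ is maximal monotone. In particular, $S$ is maximal monotone if, in addition, $I$ is finite or $D(S_{I\setminus G})$ is dense for some finite set $G$.*

*Proof.* Put $M=S+N_C$, and let $(z,z^*)$ be monotonically related to $M$. We must show that $z^*\in Mz$. It is not assumed in advance that $G(M)$ is nonempty.

*Step 1: approximation within a reflexive space.* Let $R$ be any reflexive Banach space, and let $j:R\to X$ be a bounded linear map with $V\cup\{z\}\subseteq j(R)$. For a nonempty finite set $F\subseteq I$, consider the product $B$ of the operators $T_i$, $i\in F$, on $X^F$, and the map $Lr=(jr)_{i\in F}$.

Apply (6) with $E=\{k\}$, where $k\in F$. It shows that the convex cone $\operatorname{cone}(K(B)-L(R))$ contains every vector supported in the $k$th coordinate. Hence this cone is $X^F$. Lemma 4, with $j\zeta=z$ and $f=j^*z^*$, gives $r_F\in R$, $x_F=z+jr_F$, and $s_F\in S_Fx_F$ such that
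$$q_F=j^*(z^*-s_F)\quad\text{satisfies}\quad\langle q_F,r_F\rangle=\|r_F\|^2=\|q_F\|^2.\tag{13}$$
We claim that
$$\|r_F\|\longrightarrow0\quad\text{as }F\text{ increases to }I.\tag{14}$$

Let $v\in V$ and write $v=z+j\rho$. By (13),
$$\langle s_F,x_F-v\rangle=\langle j^*z^*-q_F,r_F-\rho\rangle\le\|j^*z^*\|\,\|r_F-\rho\|+\|r_F\|\,\|\rho\|-\|r_F\|^2.\tag{15}$$
Condition (Q) with $E=\emptyset$ provides a point $v\in V\cap K_I$. If $(v_i^*)$ is a witness for it, then
$$\langle s_F,x_F-v\rangle\ge-\sum_{i\in I}\big(\gamma_i(v,v_i^*)+|\langle v_i^*,x_F-v\rangle|\big)\ge-c\,(1+\|r_F\|),$$
with $c$ independent of $F$. Comparison with (15) shows that $\{r_F\}$ is bounded. Therefore the points $x_F$ lie in a weakly compact set, and (15) gives (9).

Take any subnet along which $\|r_F\|\to\ell$ and $r_F\rightharpoonup r$, and apply Lemma 5 to it. Then $x=z+jr$ and $q_F\rightharpoonup q=j^*(z^*-s)$, with $\|r\|\le\ell$ and $\|q\|\le\ell$. Moreover,
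$$0\le d=\lim\,\langle j^*z^*-q_F,r_F-r\rangle=\langle q,r\rangle-\ell^2\le0.$$
Thus $d=0$ and $\langle q,r\rangle=\ell^2$, and Lemma 5 gives $s\in Mx$. Since $(z,z^*)$ is monotonically related to $M$,
$$0\le\langle s-z^*,x-z\rangle=-\langle q,r\rangle=-\ell^2.$$
So zero is the only cluster point of the bounded net $(\|r_F\|)$. This proves (14).

*Step 2: enlarging the reflexive space.* Consider triples $\alpha=(\Phi,G,k)$, where $\Phi\subseteq X$ and $G\subseteq I$ are finite and $k\ge1$ is an integer. They are directed by inclusion in the first two entries and by size in the third.

For each $\alpha$, Lemma 2(iii) provides $R$ and $j$ with $W\cup\Phi\cup\{z\}\subseteq j(B_R)$. By (14), there is a finite set $F_\alpha\supseteq G$ for which both $\|r_{F_\alpha}\|$ and $\|jr_{F_\alpha}\|$ are at most $1/k$. Denote the corresponding pair by $(x_\alpha,s_\alpha)\in G(S_{F_\alpha})$. From (13),
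$$\begin{gathered}\|x_\alpha-z\|\le\frac1k,\qquad\langle s_\alpha-z^*,x_\alpha-z\rangle\le0,\\|\langle s_\alpha-z^*,w\rangle|\le\frac1k\quad\text{for all }w\in W\cup\Phi\cup\{z\}.\end{gathered}\tag{16}$$
For $v\in V$ we have
$$\langle s_\alpha,x_\alpha-v\rangle=\langle s_\alpha-z^*,x_\alpha-z\rangle+\langle s_\alpha-z^*,z-v\rangle+\langle z^*,x_\alpha-v\rangle.$$
The vector $z-v$ is a fixed linear combination of elements of $W\cup\{z\}$. Hence (16) implies (9).

Apply Lemma 5 again, now with $Q=\{z\}$. By (16), $x=z$, $s=z^*$, and $d\le0$. Therefore $d=0$ and $z^*\in Mz$. □

In reflexive spaces, (Q) can be expressed through the domains of the partial sums. It is then necessary as well as sufficient for maximality to be stable under translations.

**Theorem 7.** *Let $X$ be reflexive and let $T_i$, $i\in I$, be maximal monotone. The following conditions are equivalent:*

(i) *$\operatorname{cone}(K_E-K_{I\setminus E})=X$ for every $E\subseteq I$.*

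(ii) *$0\in\operatorname{core}\big(D(S_E)-D(S_{I\setminus E})\big)$ for every $E\subseteq I$.*

(iii) *For every $E\subseteq I$, every $y\in X$, and all sufficiently small $\lambda\ge0$, the family obtained by replacing $T_i$ with $T_i(\cdot+\lambda y)$ for $i\in E$ has a maximal monotone corrected sum.*

*Under these conditions $S+N_C$ is maximal monotone. Its graph consists exactly of the norm limits of nets $(x_F,s_F)\in G(S_F)$ indexed by the nonempty finite subsets $F$ of $I$.*

*Proof.* A maximal monotone operator has a nonempty domain. So (iii) gives, for small $\lambda\ge0$, a point $x\in D(S_{I\setminus E})$ with $x+\lambda y\in D(S_E)$. This is (ii). Clearly (ii) implies (i), and (i) is (Q) with $V=X$.

Assume (i). Let $\mathcal U$ be the vector space of maps $u:I\to X$ with finitely many values. Let $\mathcal K$ be the set of $u\in\mathcal U$ such that $\sum_i\gamma_i(x_0+u_i,z_i^*)<\infty$ for some $x_0\in X$ and some summable $(z_i^*)$. By (2), $\mathcal K$ is convex. Condition (i) says that $\operatorname{cone}\mathcal K$ contains every map $y\mathbf 1_E$, or equivalently that $\operatorname{cone}\mathcal K=\mathcal U$. In particular $0\in\mathcal K$.

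Put $u=\lambda y\mathbf 1_E$. For small $\lambda\ge0$ we have $2u\in\mathcal K$, and hence $\mathcal K-u\supseteq\frac12\mathcal K$. But $\mathcal K-u$ is the corresponding set for the translated family. That family therefore satisfies (i), and Theorem 6 gives (iii).

Finally, let $(z,z^*)\in G(S+N_C)$. Using (13) and (14) with $R=X$ and $j$ the identity, we get $(x_F,s_F)\to(z,z^*)$ in norm. Since each $S_F$ is monotone, it follows that any norm limit of a net $(x'_F,s'_F)\in G(S_F)$ is monotonically related to $S+N_C$. By maximality, it belongs to the graph. □

The next corollary gives two situations in which no splittings need to be checked.

**Corollary 8.** *Let $T_i$, $i\in I$, be maximal monotone. Then $S+N_C$ is maximal monotone in each of the following cases:*

(i) *$X$ is reflexive and the affine hull of $D(S)$ is $X$.*

(ii) *For some $k\in I$ one has $K(T_k)\cap\operatorname{int}K_{I\setminus\{k\}}\ne\emptyset$, and $\operatorname{cone}(K(T_k)-V)=X$ for the linear span $V$ of some weakly compact set.*

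*The last requirement in (ii) holds automatically if $X$ is reflexive or if $\operatorname{int}D(T_k)\ne\emptyset$.*

*Proof.* (i) The set $K_I-K_I$ is convex and symmetric, and it spans $X$. Hence it is absorbing. It is contained in every $K_E-K_{I\setminus E}$, so Theorem 7 applies.

(ii) Take $u\in K(T_k)\cap\operatorname{int}K_{I\setminus\{k\}}$. We verify (Q) with $V+\mathbb Ru$ in place of $V$. If $k\notin E$, then (6) holds with $x_0=u$ and small $\lambda$. If $k\in E$, write $\mu y=b-v$ with $\mu>0$, $b\in K(T_k)$, and $v\in V$. For small $\theta>0$, the points
$$x_0=(1-\theta)u+\theta v,\qquad x_0+\theta\mu y=(1-\theta)u+\theta b$$
both lie in $K_{I\setminus\{k\}}$, and the second also lies in $K(T_k)$. This gives (6).

For the final assertion, take $V=X$, or let $V$ be the span of an interior point of $D(T_k)$. □

As an illustration of (i), let $X=\ell^2(\mathbb Z)$, $P_kx=(x_k,x_{k+1})$, and $T_k=P_k^*\beta_kP_k$, where each $\beta_k$ is maximal monotone on $\mathbb R^2$. Suppose that, for some constant $c$, each $\beta_k\xi$ with $\xi\in[0,1]^2$ contains an element of norm at most $c|\xi|$. Then $D(S)$ contains $\{x\in X:0\le x_k\le1\text{ for all }k\}$, whose affine hull is $X$. So the corrected sum is maximal monotone, however the $\beta_k$ behave outside the square.

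We now recover [6, Theorem 5].

**Corollary 9.** *Let $X$ be reflexive and let $T$ and $A$ be maximal monotone. Suppose that $T$ satisfies (7) for every $y$ in an open ball $U$, and that $A$ satisfies (7) at some point of $U$. Then $\operatorname{int}D(T)\cap D(A)\neq\emptyset$, the pair satisfies (Q), and $T+A$ is maximal monotone.*

*Proof.* Let $y\in U$ and $0<\varepsilon\le1$. Lemma 4, applied to $\varepsilon T$ with $L$ the identity, gives $(x_\varepsilon,g_\varepsilon)\in G(T)$ with
$$\varepsilon\langle g_\varepsilon,x_\varepsilon-y\rangle=-\|x_\varepsilon-y\|^2,\qquad\varepsilon\|g_\varepsilon\|=\|x_\varepsilon-y\|.$$
For fixed $(u,g)\in G(T)$, monotonicity gives
$$\|x_\varepsilon-y\|^2\le\|x_\varepsilon-y\|\,\|y-u\|+\|g\|\,\|x_\varepsilon-u\|.$$
So $\{x_\varepsilon\}$ is bounded, and (7) implies $x_\varepsilon\to y$ as $\varepsilon\to0$. The same argument for $A$ shows that $U$ meets $\overline{D(A)}$, and hence $D(A)$.

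If $y+v\in U$, then $\langle g_\varepsilon,v\rangle\le-\langle g_\varepsilon,x_\varepsilon-y-v\rangle$, which is bounded above by (7). Hence $\{g_\varepsilon\}$ is bounded, and any of its weak cluster points as $\varepsilon\to0$ belongs to $Ty$. Thus $U\subseteq D(T)$, and Corollary 8(ii) and its proof apply. □

For subdifferentials we obtain an exact formula at every point, even when the domain has no interior.

**Corollary 10.** *Let $X$ be reflexive and let $\phi_i:X\to[0,\infty]$, $i\in I$, be proper, convex, and lower semicontinuous. Put $\phi_E=\sum_{i\in E}\phi_i$. If $\operatorname{cone}(\operatorname{dom}\phi_E-\operatorname{dom}\phi_{I\setminus E})=X$ for every $E\subseteq I$, then*
$$\partial\phi_I=\sum_{i\in I}\partial\phi_i+N_{\operatorname{dom}\phi_I},\tag{17}$$
*where the sum is taken as in (4).*

*Proof.* Let $T_i=\partial\phi_i$; these operators are maximal monotone [3]. For $g\in\partial\phi_i(x)$ we have $\langle g,z-x\rangle\le\phi_i(z)-\phi_i(x)\le\phi_i(z)$. Thus $\gamma_i(z,0)\le\phi_i(z)$, and $\operatorname{dom}\phi_E\subseteq K_E$. By Theorem 7, $S+N_C$ is maximal monotone.

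The hypothesis for $E=I$ shows that $\phi_I$ is proper. Summing the subgradient inequalities gives $G(S)\subseteq G(\partial\phi_I)$. Since $\operatorname{dom}\phi_I\subseteq C$,
$$G(S+N_C)\subseteq G(S+N_{\operatorname{dom}\phi_I})\subseteq G(\partial\phi_I).$$
The last graph is monotone, so all three coincide. □

The following examples rule out several natural strengthenings of Theorem 6.

**Example 11.** (i) *The normal cone is needed.* On $\mathbb R$, let $T_kx=\max\{x,0\}$ for $k\ge1$. Then $S$ is the zero operator on $(-\infty,0]$. Condition (Q) holds, but $S$ is not maximal.

(ii) *Finite sets $E$ do not suffice, and neither do closed subspaces.* On the Hilbert space $X=\ell^2\times\mathbb R$, let $v_k=(e_k,k)$ and $T_kz=\langle v_k,z\rangle v_k$ for $k\ge1$. A direct computation gives
$$\gamma_k(z,\sigma v_k)=\tfrac14\big(\sigma-\langle v_k,z\rangle\big)^2,$$
and $\gamma_k(z,z^*)=\infty$ if $z^*\notin\mathbb Rv_k$.

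For finite $E$ we have $K_E=X$. Let $E$ be infinite. Summability of $(\sigma_kv_k)_{k\in E}$ forces $\sum_{k\in E}k|\sigma_k|<\infty$. So $(x,\tau)\in K_E$ implies $x_k+k\tau\to0$ along $E$, that is, $\tau=0$. Conversely, the zero family is a witness for every $(x,0)$. Hence $K_E=\ell^2\times\{0\}=C$.

It follows that $K_E-K_{I\setminus E}$ is a closed subspace for every $E$, and that it equals $X$ whenever $E$ is finite or cofinite. Nevertheless,
$$G(S+N_C)=\Big\{\big((x,0),(x,\tau)\big):\ \sum_kk|x_k|<\infty,\ \tau\in\mathbb R\Big\}$$
is not closed, so $S+N_C$ is not maximal. Since $C=\overline{D(S)}$, no other normal cone would repair the sum.

(iii) *The restriction on the base points is needed.* Yang [10] constructs two maximal monotone operators on $c_0$, one of them everywhere defined, whose sum is not maximal. They satisfy (6) if $x_0$ may range over all of $c_0$. Since $c_0$ is the closed span of a compact set, "linear span" cannot be replaced by "closed linear span" in (Q).

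In contrast with Example 11(ii), closed subspaces are admissible for two operators.

**Theorem 12.** *Let $X$ be a real Banach space and let $T$ and $A$ be maximal monotone. Suppose that, for the linear span $V$ of some weakly compact set $W$, both*
$$X_0=\operatorname{cone}\big(K(T)-K(A)\big)\quad\text{and}\quad X_1=\operatorname{cone}\big((K(T)\cap K(A))-V\big)\tag{18}$$
*are closed subspaces. Then $T+A$ is maximal monotone.*

*Proof.* Since $0\in X_1$, the set $K(T)\cap K(A)\cap V$ is nonempty. Translating both operators by one of its points leaves $X_0$ and $X_1$ unchanged. We may therefore assume that $0\in K(T)\cap K(A)$. Then $X_0$ contains $K(T)$ and $K(A)$, and $X_1$ contains $V$ and $K(T)\cap K(A)$. Put
$$\Delta x=(x,x),\qquad\delta(x,x')=x-x',\qquad P=\operatorname{cone}\big(K(T)\times K(A)-\Delta V\big).$$
Then $P$ is a convex cone, $\delta(P)=X_0$, and $P\cap\Delta X=\Delta X_1$.

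*Step 1: $P$ is a closed subspace.* Given $p\in P$, choose $p'\in P$ with $\delta p'=-\delta p$. Then $p+p'\in\Delta X_1$, so $-p=p'-(p+p')\in P$. Hence $P$ is a subspace.

Apply Lemma 2(ii) to the closed convex set
$$\{(b,b^*,b',b'^*,\tau)\in(X_0\times X^*)^2\times\mathbb R:\ F_T(b,b^*)+F_A(b',b'^*)\le\tau\}$$
and the map into $X_0$ given by $b-b'$, at a point with $b=b'=0$. By homogeneity, there is a constant $c$ such that
$$\text{every }y\in X_0\text{ equals }\delta p\text{ for some }p\in P\text{ with }\|p\|\le c\|y\|.\tag{19}$$
Let $p_m\in P$ and $p_m\to p$. Then $\delta p\in X_0$, and (19) gives $p'_m\in P$ with $p'_m\to0$ and $\delta(p_m+p'_m)=\delta p$. The points $p_m+p'_m$ lie in one coset of the closed subspace $\Delta X_1$, and this coset is contained in $P$. Therefore $p\in P$.

*Step 2: the values of $T+A$ are invariant under addition of $X_1^\perp$.* For $\xi\in X_1^\perp$, the functional $p+\Delta x\mapsto\langle\xi,x\rangle$ is well defined on $P+\Delta X$. It is bounded by (19). Let $(\xi_1,\xi_2)\in X^*\times X^*$ be a Hahn–Banach extension. Then $\xi_1+\xi_2=\xi$, the functional $\xi_1$ vanishes on $D(T)$, and $\xi_2$ vanishes on $D(A)$. Maximality gives $Tx+\xi_1\subseteq Tx$ and $Ax+\xi_2\subseteq Ax$, as required.

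*Step 3: maximality.* Let $R$ be reflexive and let $j:R\to X$ be bounded and linear, with $V\subseteq j(R)\subseteq X_1$. Such maps exist by Lemma 2(iii), applied in $X_1$. For each of them,
$$\operatorname{cone}\big(K(T)\times K(A)-\Delta j(R)\big)=P.$$
So Lemma 4 applies to $T\times A$ and $L=\Delta j$. In particular, $G(T+A)\neq\emptyset$.

Let $(z,z^*)$ be monotonically related to $T+A$. Fix $(x,s)\in G(T+A)$. By Step 2, $\langle s+\xi-z^*,x-z\rangle\ge0$ for all $\xi\in X_1^\perp$. Hence $z\in x+X_1=X_1$.

For a finite set $\Phi\subseteq X_1$, choose $j$ as above with $\Phi\cup\{z\}\subseteq j(R)$. Lemma 4 gives $r\in R$, $t_\Phi\in T(z+jr)$, and $a_\Phi\in A(z+jr)$ with
$$\|r\|^2=\|j^*(z^*-t_\Phi-a_\Phi)\|^2=\langle z^*-t_\Phi-a_\Phi,jr\rangle\le0.$$
Thus $t_\Phi\in Tz$, $a_\Phi\in Az$, and $t_\Phi+a_\Phi=z^*$ on $V\cup\Phi\cup\{z\}$.

Let $v\in V$, $\gamma_T(b,b^*)<\infty$, and $\gamma_A(b',b'^*)<\infty$. Then
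$$\begin{aligned}\langle t_\Phi,b-v\rangle+\langle a_\Phi,b'-v\rangle&=\langle t_\Phi,b-z\rangle+\langle a_\Phi,b'-z\rangle+\langle z^*,z-v\rangle\\&\le\gamma_T(b,b^*)+\langle b^*,b-z\rangle+\gamma_A(b',b'^*)+\langle b'^*,b'-z\rangle+\langle z^*,z-v\rangle.\end{aligned}$$
So the functionals $(t_\Phi,a_\Phi)$ are pointwise bounded above on the Banach space $P$. They are therefore bounded in $P^*$. Take a weak\* cluster point as $\Phi$ increases, and extend it to $(t,a)\in X^*\times X^*$.

For $(u,g)\in G(T)$ we have $(z-u,0)\in P$, so the inequality $\langle t_\Phi-g,z-u\rangle\ge0$ passes to the limit. Hence $t\in Tz$, and likewise $a\in Az$. Since $\Delta X_1\subseteq P$, we also have $z^*-t-a\in X_1^\perp$. Step 2 gives $z^*\in(T+A)z$. □

If $X$ is reflexive, the choice $V=X$ makes the condition on $X_1$ automatic, and Theorem 12 becomes the Attouch–Brézis sum theorem [8, 9]. If $K(T)$ and $K(A)$ have closed affine hulls and a common relative interior point $u$, the condition on $X_1$ holds with $V=\mathbb Ru$. This is the situation of [12, 13].

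Theorems 6 and 12 also cover pairs of neither kind. For example, let $X=\ell^1\times L^2(0,1)$ and let $U$ be the unit ball of $\ell^1$. Taking $V=\{0\}\times L^2(0,1)$, we see that *any* two maximal monotone operators whose domains contain $U\times\{u:u\ge1\text{ a.e.}\}$ have a maximal monotone sum. One such operator is the product of Gossez's skew operator on $\ell^1$ [21] with the subdifferential of $u\mapsto-\int_0^1\sqrt u$, $u\ge0$. It is neither linear nor of type (D), and its domain is not closed and has no relative interior point.

We close with the application to variational inequalities. Recall that $B:X\to X^*$ is "pseudomonotone" if $x_m\rightharpoonup x$ and $\limsup\langle Bx_m,x_m-x\rangle\le0$ imply $\langle Bx,x-z\rangle\le\liminf\langle Bx_m,x_m-z\rangle$ for all $z\in X$.

**Corollary 13.** *Let $X$ be reflexive, let $T_i$, $i\in I$, be maximal monotone, and let $\phi:X\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous. Suppose that the family obtained by adjoining $\partial\phi$ to $(T_i)$ satisfies the conditions of Theorem 7. Let $B:X\to X^*$ be bounded, demicontinuous, and pseudomonotone, and let $f^*\in X^*$. Assume that, for some $u_0\in D(S)\cap D(\partial\phi)$,*
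$$\langle Bx-f^*,x-u_0\rangle>0\quad\text{whenever }\|x\|\text{ is sufficiently large}.\tag{20}$$
*Then there exist $x\in D(S)\cap D(\partial\phi)$ and $t_i\in T_ix$, with $\sum_it_i$ unconditionally norm convergent, such that*
$$\Big\langle\sum_{i\in I}t_i+Bx-f^*,z-x\Big\rangle\ge\phi(x)-\phi(z)\quad\text{for all }z\in C.\tag{21}$$

*Proof.* Adjoining one operator does not change $C$. By Theorem 7, $M=S+\partial\phi+N_C$ is maximal monotone, and $u_0\in D(M)$. Browder's theorem [22, Theorem 32.A] states that $f^*$ lies in the range of $M+B$ whenever $M$ is maximal monotone on a reflexive space and $B$ is bounded, demicontinuous, and pseudomonotone and satisfies (20) for some $u_0\in D(M)$. Hence
$$f^*=\sum_{i\in I}t_i+g+n+Bx$$
for some $x$, with $(t_i)$ summable, $t_i\in T_ix$, $g\in\partial\phi(x)$, and $n\in N_Cx$. For $z\in C$ we have $\langle g,z-x\rangle\le\phi(z)-\phi(x)$ and $\langle n,z-x\rangle\le0$. This gives (21). □
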